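# Hardness of Correlated Knapsack Beyond Powers of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Karande proved that 0-1 Knapsack is NP-complete when the value of each item is a fixed integral power of its weight. We replace the power by a polynomial-time computable function $f$. The problem is NP-complete whenever one can efficiently find intervals on which $f$ rises monotonically, in steps exponentially smaller than the total rise. No smoothness or convexity is needed. Under reductions with polynomial advice, the problem is NP-hard for *every* strictly increasing, integer-valued $f$ of polynomial growth. For this it suffices that the graph of $f$ contain increasing sequences of $2^{L^{2/3+\delta}}$ points with $L$-bit integer coordinates, for some $\delta>0$ and all large $L$. The exponent $2/3$ cannot be lowered below $1/2$ unless NP has circuits of quasi-polynomial size.

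## 1 Introduction

Fix a function $f$ from the positive integers to the nonnegative rationals, computable in time polynomial in the binary length of its argument. Given positive integer weights $a_1,\dots,a_n$ and rational thresholds $b,q$, the problem $\mathcal X_f$ asks whether the following system has a solution:

$$\sum_{i=1}^n f(a_i)x_i\ge q,\qquad \sum_{i=1}^n a_ix_i\le b,\qquad x_i\in\{0,1\}.$$

This problem belongs to NP. The choice $f(a)=a$ contains subset sum, which is NP-complete [Kar72, GJ79], and $f(a)=a+c$ gives the strongly correlated instances [Pis98].

The closest earlier work is that of Karande [Kar09], who proved NP-completeness for $f(a)=a^m$, for each positive integer $m$. We know of no later extension to general functions. It is also known that knapsack stays hard with specially chosen weights for each $n$ [Meg24], and subset sum with a specially chosen small pool of numbers [HHMS24]. In those results the reduction designs the numbers, whereas ours must use whatever items $f$ provides.

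Call $f$ *gradual* if a polynomial-time algorithm, given $k$ in unary, finds positive integers $\alpha<\beta$ with $f(\alpha)<f(\beta)$ and

$$0\le f(a+1)-f(a)\le 2^{-k}\bigl(f(\beta)-f(\alpha)\bigr)\qquad(\alpha\le a<\beta).\tag{1}$$

All logarithms below are binary.

**Theorem 1.1** *If $f$ is gradual, then $\mathcal X_f$ is NP-complete under deterministic many-one reductions. In particular, this holds in each of the following cases.*

*(a) From some point on, $f$ is strictly increasing and either convex or concave.*

*(b) For some $c\in(0,1]$ and all large $a$, we have $f(a)\ge 2^{(\log a)^c}$ and $0\le f(a+1)-f(a)\le f(a)^{1-c}$.*

Case (a) contains Karande's theorem and every other nonconstant polynomial that is nonnegative on the positive integers. Case (b) contains $\lfloor a^\gamma\rfloor$ for every rational $\gamma>0$. It also contains very irregular functions, such as the Cantor staircase that counts the integers in $[0,a]$ with no ternary digit 1.

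Some increasing functions are not gradual. If $f(a)$ is obtained by reading the binary digits of $a$ in base four, then on every interval a single step carries at least half of the rise. Our second theorem covers such functions, at the price of a non-uniform reduction. A *chain* is a sequence of points in the nonnegative quadrant that is strictly increasing in both coordinates.

**Theorem 1.2** *Let $f$ be integer-valued. Suppose that, for some $\delta>0$ and all large $L$, its graph contains a chain of at least $2^{L^{2/3+\delta}}$ points in $[0,2^L]^2$. Then $\mathcal X_f$ is NP-hard under polynomial-time many-one reductions with polynomial advice. Moreover, $\mathcal X_f\notin\mathrm{coNP}$ unless $\mathrm{NP}=\mathrm{coNP}$.*

*In particular, this holds for every strictly increasing integer-valued $f$ that is bounded by a polynomial, or even by $2^{(\log a)^c}$ for some $c<3/2$ and all large $a$.*

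The chains do have to be long.

**Theorem 1.3** *There is a polynomial-time computable, integer-valued, non-monotone $f$ whose graph contains chains of $2^{\Omega(\sqrt L)}$ points in $[0,2^L]^2$, and for which $\mathcal X_f$ is solvable in quasi-polynomial time.*

Karande's proof places all weights in one short interval, on which $a^m$ is almost linear. That idea adapts to other smooth functions, but a general $f$ need not be close to a line of positive slope anywhere. We therefore spread the items over many scales, using the sequences constructed in section 2. In section 3 we find chords of the graph that lie at different scales but have almost the same slope, and use them to encode subset sum. In section 4 we find an approximate three-dimensional grid inside any long chain, and use it to encode 3-dimensional matching. Section 5 proves theorem 1.3.

## 2 A special class of item sequences

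We identify an item with the point $(a,f(a))$. Inequalities and absolute values of vectors are taken coordinatewise.

A chain $P_0<\dots<P_M$ has $M$ *steps* and *extent* $P_M-P_0$. It has *spread at most $2^L$* if $P_M-P_0\le 2^L(P_{i+1}-P_i)$ for all $i$. Subchains inherit this bound.

Let $Q$ be a positive integer and $\theta\ge0$ a vector. A chain $Z_1<\dots<Z_r$ is a *$Q$-ladder with margin $\theta$* if, with $Z_0=0$,

$$Z_j-Z_{j-1}\ge Q\,(Z_r-Z_j+\theta)\qquad(1\le j\le r).$$

If no margin is mentioned, it is zero. A subsequence of a ladder is a ladder. Deleting the last point of a ladder $Z_1,\dots,Z_{r+1}$ leaves a ladder with margin $Z_{r+1}-Z_r$.

Ladders take the place of the digit positions in the classical reductions to subset sum [Kar72, GJ79].

**Lemma 2.1** *Let $Z_1,\dots,Z_r$ be a $Q$-ladder with margin $\theta$, and let $c_1,\dots,c_r\in[-Q,Q]$ be integers, not all zero. Then $\sum_j c_j(Z_j-Z_{j-1})$ is either at least $Q\theta$ or at most $-Q\theta$.*

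**Proof:** Let $c_j$ be the first nonzero coefficient. By symmetry assume that it is positive. The sum is at least $(Z_j-Z_{j-1})-Q(Z_r-Z_j)\ge Q\theta$. □

**Lemma 2.2** *Let $L$ be a positive integer and $K=2QL$. A chain with $K^r$ steps and spread at most $2^L$ contains a $Q$-ladder of $r+1$ points. One can be found by inspecting $O(rK)$ points of the chain.*

**Proof:** Cut the chain into $K$ blocks with equally many steps, and let $B_0<\dots<B_K$ be their endpoints. We claim that some $t\in\{1,\dots,K-1\}$ satisfies

$$B_t-B_0\ge Q\,(B_{t+1}-B_t).$$

Fix a coordinate. Whenever the inequality fails there, passing from $t$ to $t+1$ multiplies that coordinate of $B_t-B_0$ by more than $1+1/Q$. Since $(1+1/Q)^{QL}\ge2^L$, the spread bound allows fewer than $QL$ failures. The two coordinates together exclude at most $K-2$ indices, which proves the claim.

Put $Z_1=B_t$ and repeat inside the block from $B_t$ to $B_{t+1}$. After $r$ rounds we have $Z_1,\dots,Z_r$. Let $Z_{r+1}$ be the right endpoint of the last block. For $j\le r$, the difference $Z_j-Z_{j-1}$ is at least $Q$ times the extent of the $j$th block, and that block contains both $Z_j$ and $Z_{r+1}$. □

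## 3 $\mathcal X_f$ is NP-complete for gradual $f$

**Lemma 3.1** *If $f$ is gradual, then subset sum reduces to $\mathcal X_f$ in polynomial time.*

Let the subset sum instance consist of positive integers $d_1,\dots,d_n$ and a target $t$, where $1\le t\le D=\sum_i d_i$. Put $\varepsilon=1/(20D)$ and $Q=2n$. For a given $k$, take $\alpha,\beta$ from (1) and define

$$H=f(\beta)-f(\alpha),\qquad L=\lceil\log\beta\rceil,\qquad J=(2QL)^{6n},\qquad R=\lceil\log(2L/\varepsilon)\rceil,$$

$$M=J^{R+1},\qquad \rho=H/M,\qquad \tau=\frac{\varepsilon\rho}{4D},\qquad \eta=2^{-k}H.$$

We use the least $k\ge2$ for which $2^k\ge4DM/\varepsilon^2$. This condition says that

$$\eta\le\varepsilon\tau.\tag{2}$$

Since $L\le k^{O(1)}$, we have $\log M=O(n\log(nk)\log(Dk))$. Hence such a $k$ exists and is polynomial in the input length. Note also that $\eta\le\rho/2$ and $2M\le 2^k\le\beta-\alpha\le2^L$.

For $0\le i\le M$, let $P_i$ be the item of least weight in $[\alpha,\beta]$ whose value is at least $f(\alpha)+i\rho$. Any particular $P_i$ can be computed by binary search. Its value exceeds $f(\alpha)+i\rho$ by at most $\eta$, so consecutive values differ by at least $\rho/2$. Thus $P_0,\dots,P_M$ is a chain of spread at most $2^L$.

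An *arc* is a run of at least two consecutive points of this chain. The coordinates of its extent are its *width* and its *rise*, and its *slope* is rise divided by width. Every arc has rise at least $\rho/2$ and slope in $[2^{-2L}H,\eta]$.

An arc *fits* a number $\lambda>0$ if it contains an arc of slope at most $(1+\varepsilon)\lambda$ and an arc of slope at least $\lambda$. We call these two arcs its *witnesses*. They may coincide.

**Lemma 3.2** *In polynomial time one can find a rational $\lambda$ and $n$ arcs that fit $\lambda$, together with their witnesses, such that the arcs are disjoint and their $2n$ endpoints form a $Q$-ladder.*

**Proof:** We define a tree of arcs in which an arc of depth $j$ has at least $J^{R+1-j}$ steps. The root is the whole chain. In an arc of depth $j\le R$, take $J+1$ points spaced $J^{R-j}$ steps apart. Lemma 2.2 finds a $Q$-ladder $Z_1,\dots,Z_{6n}$ among them. The $3n$ children are the arcs from $Z_{2i-1}$ to $Z_{2i}$. It is enough to find $n$ siblings that fit a common $\lambda$.

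The numbers $2^{-e}(1+i\varepsilon)H$, for integers $1\le e\le2L$ and $0\le i\le1/\varepsilon$, cut $[2^{-2L}H,H]$ into at most $2^R$ cells. The endpoints of each cell have ratio at most $1+\varepsilon$.

We walk down the tree. At depth $j$ we maintain an interval $[\lambda_-,\lambda_+]$, consisting of at most $2^{R-j}$ cells, that contains the slopes of all children of the current arc. At the root we use all the cells.

If the interval is a single cell, every child fits $\lambda_-$ and we stop. Otherwise $j<R$. Split the interval at a cell boundary $\lambda_0$ into two parts, each with between $1$ and $2^{R-j-1}$ cells. For each child $C$, let $I_C$ be the smallest interval containing the slope of $C$ and the slopes of its children. Each $I_C$ meets $[\lambda_-,\lambda_+]$. There are two cases.

1. Some $I_C$ contains none of $\lambda_-,\lambda_0,\lambda_+$. Then it lies inside one of the two parts. We move to $C$ and keep that part.
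2. Every $I_C$ contains one of the three numbers. Then $n$ of them contain the same number $\lambda$. The corresponding children fit $\lambda$, and we stop.

The walk ends by depth $R$, and each round takes polynomial time. □

Fix this $\lambda$ and put $\mu=(\tau/\lambda,\tau)$. The vector $\mu$ will represent one unit of the subset sum instance. The next lemma is a discrete, approximate form of the argument behind Lévy's universal chord theorem [Lév34].

**Lemma 3.3** *Let $C$ fit $\lambda$, with given witnesses, and let $1\le d\le D$. Then $C$ has extent at least $(D/\varepsilon)\mu$. In polynomial time one can find items $Y,Y'$ between the endpoints of $C$ such that*

$$|Y'-Y-d\mu|\le4\varepsilon d\mu.$$

**Proof:** Let $C^-$ and $C^+$ be the witnesses of small and large slope. The width of $C^-$ is at least $(\rho/2)/((1+\varepsilon)\lambda)\ge\rho/(4\lambda)$. Its rise is at least $\rho/2$. Since $D\tau/\varepsilon=\rho/4$, the first assertion follows.

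The existence of $C^+$ and (2) give $\lambda\le\eta\le\varepsilon\tau$. Put $w=\lfloor\tau d/\lambda\rfloor\ge1$ and $h=\lambda w$. Then

$$|h-\tau d|\le\varepsilon\tau,\qquad h\le\tau d\le\varepsilon\rho/4.\tag{3}$$

A *window* is an integer interval $[u,u+w]$ inside the range of weights of $C$. Its rise is $\varphi(u)=f(u+w)-f(u)$.

- **A window of small rise.** The width $\omega$ of $C^-$ is at least $w/\varepsilon$. So $C^-$ contains at least $(1-\varepsilon)\omega/w$ windows placed end to end. Their total rise is at most $(1+\varepsilon)\lambda\omega$. One of them therefore has rise at most $(1+3\varepsilon)h$.
- **A window of large rise.** The rise $g$ of $C^+$ is at least $h/\varepsilon$, and its width is at most $g/\lambda$. So its range can be cut into at most $g/h+1\le(1+\varepsilon)g/h$ pieces of length at most $w$. One piece has rise at least $(1-\varepsilon)h$. Extend it to a window. This cannot decrease its rise.

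Both windows can be found by bisection, always keeping the half of the pieces with the smaller, respectively larger, average rise.

If neither window satisfies $|\varphi(u)-h|\le3\varepsilon h$, then the first has $\varphi<h$ and the second has $\varphi>h$. By (1), $|\varphi(u+1)-\varphi(u)|\le\eta$. Binary search between the two windows then finds one with $|\varphi(u)-h|\le\eta$.

In either case, (2) and (3) give $|\varphi(u)-\tau d|\le4\varepsilon\tau d$ and $|w-\tau d/\lambda|\le\varepsilon\tau/\lambda$. Take the items of weights $u$ and $u+w$. □

**Proof of lemma 3.1:** Let the $i$th arc of lemma 3.2, in increasing order, run from $Z_{2i-1}$ to $Z_{2i}$. Apply lemma 3.3 to it with $d=d_i$, obtaining $Y_i$ and $Y_i'$. These $2n$ items form our instance. With $G=\sum_iY_i+t\mu$, the thresholds are

$$b=G_1+\mu_1/2,\qquad q=G_2-\mu_2/2.$$

Let $\theta=Z_{2n}-Z_{2n-1}$, so that $\theta\ge20D\mu$. With $Y_0=Z_0=0$, we have

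$$Y_j-Y_{j-1}\ge Z_{2j-1}-Z_{2j-2}\ge2n(Z_{2n}-Z_{2j-1})\ge n(Y_n-Y_j+\theta).$$

Hence $Y_1,\dots,Y_n$ is an $n$-ladder with margin $\theta$.

Consider any selection of items. Suppose it takes $1+z_i$ items of the $i$th pair, and let $I$ be the set of indices $i$ for which it takes $Y_i'$. Its vector of total weight and total value equals

$$G+\sum_iz_iY_i+\Bigl(\sum_{i\in I}d_i-t\Bigr)\mu+E,\qquad |E|\le4\varepsilon D\mu=\mu/5.\tag{4}$$

We have $\sum_iz_iY_i=\sum_j(z_j+\dots+z_n)(Y_j-Y_{j-1})$, and these coefficients lie in $[-n,n]$. If $z\ne0$, lemma 2.1 shows that this sum is at least $20D\mu$ or at most $-20D\mu$. The last two terms of (4) total at most $(D+1/5)\mu$ in absolute value. So the selection either exceeds $b$ or falls short of $q$.

If $z=0$, then (4) shows that both constraints hold exactly when $\sum_{i\in I}d_i=t$. Every set $I$ arises from a selection with $z=0$. The two instances are therefore equivalent. □

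**Lemma 3.4** *The functions in cases (a) and (b) of theorem 1.1 are gradual.*

**Proof:** It suffices to treat large $k$. Let the hypotheses hold from $a_0$ on.

(a) Since $f$ is computable in polynomial time, the steps $f(a+1)-f(a)$ with $a_0\le a\le2^{2k}$ lie in $[2^{-p},2^p]$ for some polynomial $p=p(k)$. The points $a_0+i2^{k+1}$, for $0\le i\le2p$, lie in this range. The steps form a monotone sequence, so between some two consecutive points they vary by a factor of at most 2. These two points satisfy (1), and we find them by trying every $i$.

(b) Take $\alpha=a_0$. Take $\beta$ with polynomially many bits, large enough that $f(\beta)\ge2f(\alpha)$ and $f(\beta)^c\ge2^{k+1}$. Every step is then at most $f(\beta)^{1-c}\le2^{-k}(f(\beta)-f(\alpha))$. □

Theorem 1.1 follows from lemmas 3.1 and 3.4.

## 4 Long chains make $\mathcal X_f$ NP-hard with advice

When $f$ has large jumps, the chords of lemma 3.3 need not exist. We use the following structure instead.

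An *$(n,Q)$-grid* consists of a vector $\theta>0$, vectors $U_i,V_j,W_k$ with $V_1=W_1=0$, and points $P_{ijk}$, for $1\le i,j,k\le n$, such that:

1. $|P_{ijk}-U_i-V_j-W_k|\le2\theta$ for all $i,j,k$.
2. The sequence
$$U_1,\dots,U_n,\quad U_n+V_2,\dots,U_n+V_n,\quad U_n+V_n+W_2,\dots,U_n+V_n+W_n$$
is a $Q$-ladder with margin $\theta$.

**Lemma 4.1** *Let $n\ge2$ and $Q,L,T$ be positive integers. Put $g=(2QL)^n+1$ and $h=\lceil\log(4g(L+1)^2)\rceil$. If $T^3\ge5000\,n^2hL^2$, then every chain with $2^T$ steps and spread at most $2^L$ contains the points $P_{ijk}$ of an $(n,Q)$-grid.*

The proof uses repeated pigeonholing, as in Hilbert's cube lemma and Szemerédi's density version of it [Hil92, Sze69]. A chain may be far too sparse for those lemmas to apply. We therefore first choose a scale, by a standard kind of averaging, and count patterns only up to that scale.

The spread bound implies $T\le L$. Put

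$$\ell=\lceil16L/T\rceil+6\le23L/T,\qquad h'=2n\ell h.$$

The hypothesis on $T$ gives

$$T/2\ge4n^2\ell^2h=2n\ell h'.\tag{5}$$

A subset of the chain is *$\sigma$-separated* if consecutive members differ by at least the vector $\sigma$. Once $\theta$ is fixed, the *volume* of a subset with extent $E$ is $(E_1/\theta_1+1)(E_2/\theta_2+1)$.

**Lemma 4.2** *There are an integer $t>T/2$, a vector $\theta>0$ and a $3\theta$-separated set $S_0$ of at least $2^t/(2(L+1)^2)$ chain points with the following property. For each $s\in\{h,h'\}$, the set $S_0$ splits into at most $2^{t-s}$ consecutive parts, each of volume at most $2^{\ell s}$.*

**Proof:** For $0\le t\le T$, cut the chain into $2^t$ *blocks of depth $t$*, each with $2^{T-t}$ steps. For a block $B$ of extent $E$, put $\psi(B)=\log(E_1E_2)$. Let $\Psi(t)$ be the average of $\psi$ over the blocks of depth $t$. Then $\Psi$ is nonincreasing, and $\Psi(0)-\Psi(T)\le2L$.

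Choose an integer $t\in(T/2,T]$ uniformly, and then a block $B$ of depth $t$ uniformly. For $s\in\{h,h'\}$, let $B^s$ be the block of depth $t-s$ containing $B$. It exists by (5). In the sum of $\Psi(t-s)-\Psi(t)$ over $t$, each difference $\Psi(i-1)-\Psi(i)$ is counted at most $s$ times. So the nonnegative variable $\psi(B^s)-\psi(B)$ has mean at most

$$\frac{2Ls}{T/2}\le\frac{(\ell-6)s}{4}.$$

By Markov's inequality, there is a depth $t$ at which at least half of the blocks satisfy

$$\psi(B^s)-\psi(B)\le(\ell-6)s\qquad\text{for both }s=h\text{ and }s=h'.$$

Let $E^*$ be the extent of the whole chain. Coordinate $c$ of the extent of a block lies in one of the $L+1$ ranges $[2^{-e}E_c^*,2^{1-e}E_c^*)$, where $0\le e\le L$. Hence, for a suitable $\theta$, at least $2^t/(2(L+1)^2)$ of the blocks just found have extent between $3\theta$ and $6\theta$. Let $S_0$ consist of their left endpoints. This set is $3\theta$-separated.

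Group the points of $S_0$ according to $B^s$. The extent $E$ of such a block $B^s$ satisfies $E\ge3\theta$ and $E_1E_2\le36\,\theta_1\theta_2\,2^{(\ell-6)s}$. Its volume is at most $(4/3)^2\cdot36\cdot2^{(\ell-6)s}\le2^{\ell s}$. □

**Lemma 4.3** *Let $S$ be a $\sigma$-separated subset of the chain, where $\sigma\ge\theta$. Suppose that $S$ splits into at most $N$ consecutive parts of volume at most $v$, and that $|S|\ge2gN$. Then there are vectors $0=W_1<\dots<W_n$ and a set $S'\subseteq S$ with $|S'|\ge N/v^n$ such that:*

*(a) $W_j-W_{j-1}\ge Q(W_n-W_j+\sigma)$ for $2\le j\le n$.*

*(b) For each $P\in S'$ and each $j$, some $P'\in S$ satisfies $|P'-P-W_j|\le\theta$.*

*(c) $S'$ is $(W_n+\sigma-\theta)$-separated.*

**Proof:** Cut each part into disjoint groups of $g$ consecutive points, discarding fewer than $g$ points per part. This yields at least $N$ groups. By lemma 2.2, each group contains a $Q$-ladder of $n+1$ points. Deleting its last point leaves a $Q$-ladder $Z_1,\dots,Z_n$ with margin $\sigma$.

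The *type* of this ladder is the list of vectors $\lfloor(Z_j-Z_1)/\theta\rfloor$, where division and rounding are coordinatewise. There are at most $v^n$ types. Let $S'$ consist of the first points of the ladders of a most frequent type. Fix one such ladder and put $W_j=Z_j-Z_1$. Properties (a) and (b) follow directly.

For (c), let $P<P''$ belong to $S'$. The last point of the ladder starting at $P$ is at least $P+W_n-\theta$. The point $P''$ lies in a later group, so it exceeds that last point by at least $\sigma$. □

**Proof of lemma 4.1:** The definition of $h$ gives $|S_0|\ge2g\,2^{t-h}$. Apply lemma 4.3 to $S_0$ with $\sigma=3\theta$, using the parts for $s=h$. We obtain $W_1,\dots,W_n$ and a $(W_n+2\theta)$-separated set $S_1\subseteq S_0$. Since $2g\le2^h$ and $h'\ge2h+n\ell h$,

$$|S_1|\ge2^{t-h-n\ell h}\ge2g\,2^{t-h'}.$$

Apply lemma 4.3 to $S_1$ with $\sigma=W_n+2\theta$, using the parts for $s=h'$. Call the resulting vectors $V_1,\dots,V_n$. The resulting set $S_2$ is $(V_n+W_n+\theta)$-separated, and (5) gives

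$$|S_2|\ge2^{t-h'-n\ell h'}\ge2^h\ge g.$$

By lemma 2.2, $S_2$ contains a $Q$-ladder $U_1,\dots,U_n$ with margin $V_n+W_n+\theta$.

This margin and the two instances of (a) give condition 2 of a grid. By (b), some point of $S_1$ lies within $\theta$ of $U_i+V_j$. Adding $W_k$ to that point and using (b) again gives a point $P_{ijk}\in S_0$ that satisfies condition 1. □

**Proof of theorem 1.2:** We reduce from 3-dimensional matching, which is NP-complete [Kar72]. An instance is a family $\mathcal F\subseteq\{1,\dots,n\}^3$ with $n\ge2$. The question is whether some subfamily uses each index exactly once in each of the three positions.

Put $Q=4n^3$ and $T=\lfloor L^{2/3+\delta}\rfloor-1$. An integer chain in $[0,2^L]^2$ has spread at most $2^L$, and $h=O(n\log(nL))$. So lemma 4.1 applies to a chain in the graph of $f$ when $L$ is a sufficiently large fixed power of $n$.

The advice is the resulting $(n,Q)$-grid, which depends only on $n$. It has polynomial length. Indeed, its vectors other than $\theta$ are chain points or differences of chain points, and each coordinate of $\theta$ has the form $2^{-e}E_c^*/3$ with $0\le e\le L$.

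The knapsack instance has one item $P_{ijk}$ for each $(i,j,k)\in\mathcal F$. With $G=\sum_iU_i+\sum_jV_j+\sum_kW_k$, its thresholds are

$$b=G_1+2n\theta_1,\qquad q=G_2-2n\theta_2.$$

- **A matching gives a solution.** Its $n$ items sum to within $2n\theta$ of $G$.

- **A solution gives a matching.** Suppose the selected triples use index $i$ exactly $1+u_i$, $1+v_i$ and $1+w_i$ times in the three positions. Their items sum to within $2n^3\theta$ of $G+\Delta$, where
$$\Delta=\sum_iu_iU_i+\sum_jv_jV_j+\sum_kw_kW_k.$$
Write $\Delta$ in terms of the successive differences of the ladder in condition 2. The coefficients are the suffix sums of $u$ starting at positions $1,\dots,n$, and the suffix sums of $v$ and $w$ starting at positions $2,\dots,n$. All lie in $[-n^3,n^3]$.

  If one coefficient is nonzero, lemma 2.1 shows that the items sum to at least $G+2n^3\theta$ or at most $G-2n^3\theta$. Either outcome violates a constraint, so all coefficients vanish. Then $u=0$, and exactly $n$ triples are selected. Hence the full sums of $v$ and $w$ vanish too, and $v=w=0$. The selected triples form a matching.

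The reduction is correct for every $(n,Q)$-grid whose points lie on the graph of $f$, and this property can be checked in polynomial time. A nondeterministic machine can therefore guess and verify the advice, as in the reductions of Adleman and Manders [AM77]. If $\mathcal X_f\in\mathrm{coNP}$, it follows that 3-dimensional matching is in coNP, and so $\mathrm{NP}=\mathrm{coNP}$.

Finally, let $f$ be strictly increasing, with $f(a)\le2^{(\log a)^c}$ for large $a$. We may assume $1\le c<3/2$. For large $L$, the items of weight at most $2^{L^{1/c}}$ form a chain in $[0,2^L]^2$, and $1/c>2/3$. □

## 5 Limits and Other Remarks

The example for theorem 1.3 is built so that ties between selections are always broken in favour of one that is both lighter and more valuable.

**Proof of theorem 1.3:** For each $T\in\{2,4,8,\dots\}$ we define a *class* of items. Put $B=2^T$ and $u_j=B^{4(2T-j)}$. For $y\in\{0,1\}^T$ with $y_1=1$, let $\pi_j<B$ be the number with binary digits $y_1\cdots y_j$. Define

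$$w(y)=\sum_{j=1}^Ty_j(B^2+\pi_j)u_j,\qquad p(y)=\sum_{j=1}^Ty_j(B^2-\pi_j)u_j.$$

In either sum, the terms after the $j$th total less than $4u_j/B^2$. Consequently $w$ and $p$ are strictly increasing in the lexicographic order of $y$, and both are less than $2^{8T^2}$. In particular, the weights and values in smaller classes are less than $B^{2T}\le u_T/B^2$.

Set $f(w(y))=p(y)$, and $f=0$ elsewhere. Binary search over $y$ computes $f$ in polynomial time. The largest class with $8T^2\le L$ is a chain of $2^{\Omega(\sqrt L)}$ points in $[0,2^L]^2$.

We now maximize the value of an instance with $n$ items and capacity $b\ge0$. Discard the items of value zero. Process the classes with $B>n$ in decreasing order, and within a class process $j=1,\dots,T$. We show by induction that all optimal solutions take the same number of items with each prefix of length $j$, and that these numbers can be computed.

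Consider the selections that agree with all numbers found so far. For each prefix $\pi$ of length $j$ ending in 1, let $c_\pi$ be the number of selected items of the current class with that prefix. At most $n$ prefixes occur, and the $c_\pi$ range independently over known integer intervals. Up to known additive constants, the total weight and total value are

$$u_j\Bigl(B^2\sum c_\pi+\sum\pi c_\pi\Bigr)+r\qquad\text{and}\qquad u_j\Bigl(B^2\sum c_\pi-\sum\pi c_\pi\Bigr)+r',$$

where $0\le r,r'\le4nu_j/B^2<u_j$.

For a fixed total $\sum c_\pi$, exactly one vector $c$ minimizes $\sum\pi c_\pi$. It is found greedily, since the numbers $\pi$ are distinct. Every selection with this vector is lighter and more valuable than every selection with another vector of the same total. Also, a larger total always gives a larger value, because $B^2-n(B-1)>1$.

Every optimal solution therefore uses the greedy vector of the largest feasible total. To test a total, take the prescribed number of lightest items under each prefix of length $j$, and nothing from smaller classes. This completes the induction, in polynomial time.

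The remaining items have $B\le n$, so their values are below $2^{8\log^2n}$. The usual dynamic program over total value handles them in $2^{O(\log^2n)}$ arithmetic operations. □

Thus the exponent $2/3$ in theorem 1.2 cannot be replaced by a constant below $1/2$, unless NP has circuits of quasi-polynomial size.

The growth condition in theorem 1.1(b) cannot be weakened much either. If $f$ is integer-valued and $f(a)\le2^{(\log a)^{o(1)}}$, the same dynamic program solves inputs of length $N$ in time $2^{N^{o(1)}}$. NP-hardness would then give this running time for all of NP.

For a ratio of polynomials that is defined and nonnegative on the positive integers, we obtain a complete classification. If it is eventually strictly increasing, theorem 1.1(a) shows that $\mathcal X_f$ is NP-complete. Otherwise it is eventually nonincreasing, and $\mathcal X_f$ is in P. One tries all multiplicities of the finitely many exceptional weights and fills the remaining capacity with the lightest other items.

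We do not know whether the advice in theorem 1.2 can be removed, or where between $1/2$ and $2/3$ the true exponent lies.
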